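# Limits of Adaptive Surveys for the $N$-point Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of the Szapudi–Szalay estimator is set by the number of $N$-tuplets in a survey of fixed geometry. We ask how far it can be lowered, at equal expected volume, when each field is chosen in view of the galaxies already found. The mean density is assumed known, and the estimator must stay unbiased for all stationary processes with that density and finite moments. Our main result concerns the $N$-th moment of counts in cubic cells with mean count $\lambda$, in the Poisson limit. For $N\le4\lambda$ the best possible gain is $N^{1/4}+[N(1-N/4\lambda)]^{1/2}$, up to factors depending only on the dimension. It is of order $N$ once $N$ exceeds $4\lambda$ by a fixed factor. For any bounded kernel of finite range, an argument of Schramm and Steif limits the gain to $N$ in the Poisson limit. We show that the gain tends to exactly $N$ in sparse catalogs. This remains true for Poisson samples of any bounded density field with a finite range of dependence.

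**keywords** large scale structure of the universe – galaxies: clustering – methods: statistical

## 1. Introduction

Landy & Szalay (1993) found a combination of data and random pairs whose variance, for weak clustering, is inversely proportional to the number of pairs. Stein (1993) studied the asymptotic optimality of a related estimator. Szapudi & Szalay (1998, hereafter SS) extended the construction to all orders with the estimator $(D-R)^N/R^N$, which also covers moments of counts in cells. In a sequel they remarked that only the constant in front of the variance might still be improved (Szapudi & Szalay 1999). Later work has treated clustered processes (Szapudi 2000), optimized combinations of pair counts (Vargas-Magaña et al. 2013), better random catalogs (Kerscher 2022), and minimax rates at second order (Mastrilli 2025). In all of these the window is given.

The window itself can be optimized too. Kaiser (1986) did this for the two-point function, and Colombi, Szapudi & Szalay (1998) for higher moments. Their designs are *blind*: the geometry and sampling rate do not react to the data. Designs that do react are familiar in sampling theory, notably adaptive cluster sampling (Thompson 1990). We know of no determination of what they can achieve for correlation functions.

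The closest mathematical result comes from percolation theory. Schramm & Steif (2010) bounded the $N$-th order component of a function whose variables are examined adaptively, and Last, Peccati & Yogeshwaran (2023) proved the version for Poisson processes. Our general ceiling $N$ rests on their argument. For counts in densely populated cells that ceiling turns out to be of the wrong order, and a different bound is needed.

This paper has three aims: (i) to show that $N$ is the exact limit of the gain over SS in sparse catalogs, also for bounded clustering of finite range, (ii) to find the optimal gain for moments of counts in cubic cells in the Poisson limit, and (iii) to construct surveys and exactly unbiased estimators that attain these gains. §2 gives the physical picture and states the results. §3 contains the proofs, and §4 discusses their scope.

## 2. Minimal Variance Surveys

Let $D$ be a catalog in $\mathbb R^d$ with known mean density $\lambda$, and let $n(A)$ be the count in a set $A$. For a bounded symmetric function $f$ of bounded support, put
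$$
I_N(f)=\sum_{i=0}^N\binom Ni(-\lambda)^{N-i}\sum_{x_1,\dots,x_i\in D}^{\ne}\int f(x_1,\dots,x_N)\,dx_{i+1}\cdots dx_N .
$$
Other functions are symmetrized first. Thus $\lambda^{-N}I_N$ is the numerator of the SS estimator with an infinite random catalog.

Throughout, $N\ge2$. The kernel $\Phi(x_1,\dots,x_N)$ is real, bounded, symmetric and translation invariant. It vanishes unless all $x_i-x_1$, $i\ge2$, lie in a bounded set $B_\Phi$. The quantity to be measured is
$$
w=\langle Y_A\rangle,\qquad Y_A=\frac{I_N\big(1_A(x_1)\Phi\big)}{\lambda^N|A|},
$$
which for a stationary process does not depend on the bounded set $A$. If $\int\Phi(0,u)\,du=1$, then $w$ is the bin average of $\langle\delta_1\cdots\delta_N\rangle$.

A *survey* observes $D$ in sets $\emptyset=J_0\subset J_1\subset\dots\subset J_{i_*}=J$, all within some fixed bounded region. The region and the number of rounds $i_*$ are arbitrary. Each $J_i$ is chosen measurably from the earlier observations and from auxiliary randomness independent of $D$. Let $\mathcal F_i$ denote this randomness together with the observations through round $i$, and let $\mathcal F=\mathcal F_{i_*}$. The cost is the expected volume $v=\langle|J|\rangle$.

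An $\mathcal F$-measurable estimator $T$ is *unbiased* if $\langle T\rangle=w$ for every stationary simple process of density $\lambda$ whose counts in bounded sets have all moments finite.

Cost and variance are evaluated for a reference process, the Poisson sample of an intensity $\lambda\varrho(x)$ with $\varrho=1+\delta$. The field $\varrho\ge0$ is assumed to be stationary, measurable and bounded, with mean one. It has *finite range*: its restrictions to sets more than a fixed distance apart are independent. The Poisson limit is $\varrho\equiv1$. Define
$$
\psi(x_1)=\int\Phi^2\prod_{i=1}^N\varrho(x_i)\,dx_2\cdots dx_N,\qquad s=\langle\psi\rangle,\qquad \sigma^2=\frac{N!\,s}{\lambda^N},
$$
and assume $s>0$. In the Poisson limit, $\sigma^2/v$ is the SS variance for a large cubic window. With clustering it is the leading term of that variance as $\lambda\to0$. The optimal *gain* is
$$
G=\sup\frac{\sigma^2}{v\,{\rm Var}\,T},
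$$
where the supremum runs over all surveys and all unbiased estimators. Averaging distant copies of a survey leaves $v\,{\rm Var}\,T$ unchanged, so any gain is available at arbitrarily large volume.

A simple argument shows why $G$ can exceed one. In a sparse catalog almost all the volume is spent on finding galaxies, while inspecting their neighborhoods is cheap. A compact survey pays for finding all $N$ members of each tuplet. A search in scattered small fields, with a follow-up around each detection, pays for only one.

**Theorem 1.** *Let the kernel and the field be as above.*

*(a) Every blind survey has $v\,{\rm Var}\,T\ge\sigma^2$ for all unbiased $T$.*

*(b) $G\le N(1+C\sqrt\lambda)$, with $C$ depending only on $\Phi$ and the law of $\varrho$. Moreover $G\to N$ as $\lambda\to0$.*

*(c) In the Poisson limit, at every density, with $\mu=\lambda|B_\Phi|$,*
$$
\frac{N}{\big(\sqrt\mu+\sqrt{1+\mu}\big)^2}\le G\le N .
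$$

For counts in cells, take $B=[0,1]^d$ as the unit of volume, so that $\lambda$ is the mean count. The kernel $\Phi=\int\prod_i1_{B+z}(x_i)\,dz$ gives $w=\langle\delta_B^N\rangle$, where $\delta_B$ is the cell average of $\delta$.

Heuristically, the variance comes from cells with counts between $(\sqrt\lambda-\sqrt N)^2$ and $(\sqrt\lambda+\sqrt N)^2$, the interval on which the Charlier polynomial of degree $N$ oscillates. If $N>4\lambda$, all these cells are overdense, and a small probe can recognize them. If $N\le4\lambda$, the interval contains the typical count $\lambda$. Part of the signal then resides in cells that look ordinary until they have been observed almost completely. The next theorem makes the transition precise.

**Theorem 2.** *For the $N$-th moment of counts in cubic cells, in the Poisson limit, there are $c,C>0$ depending only on $d$ such that the following holds for all $N\ge2$ and $\lambda>0$. If $N\le4\lambda$, then*
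$$
c\ \le\ \frac{G}{N^{1/4}+\sqrt{N\,(1-N/4\lambda)}}\ \le\ C .
$$
*If $N>4\lambda$, then*
$$
cN\big(1-\sqrt{4\lambda/N}\big)^2\le G\le N .
$$

At a fixed ratio $N/\lambda$ the gain is therefore of order $N^{1/2}$, $N^{1/4}$ or $N$, according as the ratio is below, at or above $4$. Joint moments of three or more cells behave differently, and reach the order of the ceiling even in the dense limit.

**Theorem 3.** *Let $w=\langle\prod_{l=1}^k\delta_{B+e_l}^{\,p}\rangle$ and $N=kp$, with the $e_l$ at least $2$ apart in the maximum norm. In the Poisson limit, for $p\le3\lambda$, we have $cN\le G\le N$ if $k\ge3$, and $G\ge cN/\log^2N$ if $k=2$. Here $c>0$ depends only on $d$ and $k$.*

## 3. Derivation of the Bounds

We use three standard facts about a Poisson process of density $\lambda$ (Last & Penrose 2017, Chapters 12 and 18). They hold conditionally on $\varrho$ when $\lambda\,dx$ is replaced by $\lambda\varrho\,dx$. The corresponding integrals are denoted by $I_N^\varrho$.

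* *Orthogonality.* Integrals of different orders are orthogonal, and together they span $L^2$. For real symmetric kernels, $\langle I_j(f)I_j(g)\rangle=j!\lambda^j\int fg$.
* *Poincaré inequality.* ${\rm Var}\,F\le\lambda\int\langle|\nabla_xF|^2\rangle dx$, where $\nabla_xF$ is the change in $F$ when a point is added at $x$.
* *Markov property.* Given $\mathcal F_i$, the catalog outside $J_i$ is Poisson with its original intensity. This follows by induction on $i$ from independence in disjoint sets.

### 3.1. An information inequality

The following is a Cramér–Rao argument, with perturbations that preserve stationarity and the mean density.

**Lemma 1.** *Let $h$ be a square integrable, possibly complex, function of $D$ and $\varrho$ in a cube $K$, with $\langle h|\varrho\rangle=0$ and $\langle h\,n(K)\rangle=0$. Let $h_z$ be its translate to $K+z$. Let $T$ and $Y$ be unbiased estimators of finite variance, possibly from different surveys, and put $H=\int_\Omega h_z\,dz$ for a sufficiently large cube $\Omega$ centered at the origin. Then, with $\mathcal F$ belonging to the survey of $T$,*
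$$
|\langle YH\rangle|^2\le{\rm Var}\,T\ \big\langle|\langle H|\mathcal F,\varrho\rangle|^2\big\rangle. \tag{1}
$$

*Proof.* First let $h$ be real and bounded. Tile space by translates $K+z$ with a uniformly random offset. Given the offset and $\varrho$, fill the tiles independently, using the Poisson law multiplied by $1+\epsilon h_z$. For small $|\epsilon|$ this defines a stationary process of density $\lambda$ with finite moments, so $T-Y$ has mean zero.

Only boundedly many tiles meet the two surveys. The mean of $T-Y$ is thus a polynomial in $\epsilon$, with linear coefficient $\langle(T-Y)H\rangle/|K|$. Hence $\langle TH\rangle=\langle YH\rangle$.

Bounded functions are dense in the subspace $\langle h|\varrho\rangle=0$, and they remain dense after one more continuous linear constraint is imposed. The identity therefore extends to all admissible $h$ by continuity and linearity. Since $\langle H\rangle=0$ and $T$ is $\mathcal F$-measurable, Cauchy–Schwarz gives (1). ∎

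### 3.2. The ceiling for general kernels

Let $A$ be a unit cube, and apply Lemma 1 with $Y=Y_A$ and $h=I_N^\varrho(1_A(x_1)\Phi)$. Then $H=I_N^\varrho(f)$ for a symmetric $f$ that equals $\Phi$ whenever one argument lies in $A$ or in the survey region. Given $\varrho$, the component of order $N$ of $Y$ is $\lambda^{-N}h$. Hence $\langle YH\rangle=N!\,s$.

For a blind survey, $\langle H|\mathcal F,\varrho\rangle=I_N^\varrho(\Phi1_{J^N})$, whose second moment is at most $N!\lambda^Nsv$. This proves Theorem 1(a).

For a general survey we follow Schramm & Steif (2010) and Last et al. (2023). Given $\mathcal F$ and $\varrho$, the variable $H$ equals $I_N^\varrho(f1_{(J^c)^N})$ plus integrals of lower order over the unobserved region. Its conditional variance is thus at least $N!\lambda^N\int_{(J^c)^N}f^2\prod_i\varrho(x_i)$. Subtracting the mean of this from $\langle H^2\rangle$ leaves only tuplets with a member in $J$, so
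$$
\big\langle\langle H|\mathcal F,\varrho\rangle^2\big\rangle\le N\,N!\,\lambda^N\Big\langle\int_J\psi\Big\rangle,
\qquad
{\rm Var}\,T\ge\frac{\sigma^2s}{N\langle\int_J\psi\rangle}. \tag{2}
$$
In the Poisson limit $\psi\equiv s$, and $G\le N$ follows.

With clustering, the survey might steer toward large values of $\psi$. To limit this, compare the reference law with the law $P_0$ under which $D$ is homogeneous Poisson and independent of $\varrho$. By the chain rule over the rounds, the relative entropy of the two laws of $(\mathcal F,\varrho)$ is
$$
\lambda\Big\langle\int_J(\varrho\log\varrho-\varrho+1)\Big\rangle\le C\lambda v .
$$

Under $P_0$ the set $J$ is independent of the field $\psi-s$, which is bounded, centered and of finite range. Divide space into cubes larger than that range, in $2^d$ classes of mutually independent cubes. Hoeffding's lemma within each class and Hölder's inequality across the classes give
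$$
\Big\langle\exp\Big(t\int_J(\psi-s)-Ct^2|J|\Big)\Big\rangle_{P_0}\le1 .
$$
The mean of any variable is at most the relative entropy plus the logarithm of its exponential moment under $P_0$. Therefore
$$
t\Big\langle\int_J(\psi-s)\Big\rangle\le C(t^2+\lambda)v .
$$
Taking $t=\sqrt\lambda$ and using (2) gives the upper bound in Theorem 1(b).

### 3.3. A survey for sparse catalogs

Observe a small set $A$, and generate an independent Poisson catalog $R$ of density $\lambda_R$ in it. In a second round, observe $y+B_\Phi$ around every data point and every random point $y$ in $A$. This determines
$$
\Xi(y)=\lambda^{1-N}I_{N-1}\big(\Phi(y,\cdot)\big),
$$
computed from $D\setminus\{y\}$. The estimator is
$$
T=\frac1{|A|}\Big[\frac1\lambda\sum_{y\in D\cap A}\Xi(y)-\frac1{\lambda_R}\sum_{y\in R}\Xi(y)\Big]. \tag{3}
$$
Its average over $R$ is $Y_A$, so it is unbiased. Moreover
$$
{\rm Var}\,T={\rm Var}\,Y_A+\frac{\langle\Xi(0)^2\rangle}{\lambda_R|A|},\qquad v\le|A|\big(1+\mu+\lambda_R|B_\Phi|\big).
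$$

Expand $\langle Y_A^2\rangle$ in factorial moments. A term in which $i$ data points coincide is $\lambda^{-i}$ times an integral independent of $\lambda$. The term $i=N$ is
$$
\frac{N!}{\lambda^N|A|^2}\int\Phi^2\Big\langle\prod_j\varrho(x_j)\Big\rangle\Big(\frac1N\sum_j1_A(x_j)\Big)^2=\frac{\sigma^2}{N|A|}\big(1+O(|A|)\big). \tag{4}
$$
In the same way $\langle\Xi(0)^2\rangle=O(\lambda^{1-N})$ as $\lambda\to0$. Put $\lambda_R=\sqrt\lambda$, let $\lambda\to0$, and then let $|A|\to0$. This gives $\liminf G\ge N$ and completes Theorem 1(b).

In the Poisson limit (4) is the whole variance of $Y_A$, and $\langle\Xi(0)^2\rangle=\lambda\sigma^2/N$. Letting $|A|\to0$ yields
$$
N/G\le(1+\lambda/\lambda_R)(1+\mu+\lambda_R|B_\Phi|).
$$
The minimum over $\lambda_R$ is $(\sqrt\mu+\sqrt{1+\mu})^2$, which completes Theorem 1(c).

### 3.4. A survey for counts in cells

From now on $\varrho\equiv1$, and constants depend only on $d$ and $k$. Theorem 2 corresponds to $k=1$, $p=N$, $e_1=0$. Put
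$$
g_z=\prod_{l=1}^k\lambda^{-p}I_p\big(1_{B+e_l+z}^{\otimes p}\big),\qquad\gamma(z)=|B\cap(B+z)|=\prod_{i=1}^d(1-|z_i|)_+ .
$$
Each $g_z$ is unbiased, and $\Phi$ is the integral over $z$ of its symmetrized kernel. By orthogonality,
$$
\sigma^2=\int\langle g_0g_z\rangle dz\ \ge\ \frac{(p!)^k}{\lambda^N}\int\gamma^N=\frac{(p!)^k}{\lambda^N}\Big(\frac2{N+1}\Big)^d, \tag{5}
$$
with equality for $k=1$. We also need the generating function
$$
\mathcal E_a(S)=(1+a)^{n(S)}e^{-a\lambda|S|}=\sum_j\frac{a^j}{j!}I_j(1_S^{\otimes j}),\qquad
\big\langle\mathcal E_a(S)\overline{\mathcal E_{a'}(S')}\big\rangle=e^{\lambda a\overline{a'}|S\cap S'|}. \tag{6}
$$

Let $Q=[0,\frac14]^d$, $K=[0,\frac54]^d$ and $\Gamma=[\frac12,1]^d$. For $z\in Q$, the cell $B+z$ lies in $K$ and contains the *core* $\Gamma$, whose volume is $\kappa=2^{-d}$. Define
$$
Y=4^d\int_Qg_z\,dz,\qquad\alpha=\sqrt{p/\lambda},\qquad r(\phi)=|1+\alpha e^{i\phi}|^2 .
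$$
Let $\langle\cdot\rangle_*$ refer to the following mixed law: draw independent uniform angles $\phi_l$, and fill each $\Gamma+e_l$ with a Poisson process of density $\lambda r(\phi_l)$. The next lemma says that this law accounts for the configurations that carry the variance.

**Lemma 2.** *For every function $F\ge0$ of the catalog in the cores, $\langle Y^2F\rangle\le C\sigma^2\langle F\rangle_*$.*

*Proof.* We may assume that $F$ is bounded. By Cauchy's formula,
$$
\lambda^{-p}I_p(1_S^{\otimes p})=\frac{p!}{(\lambda p)^{p/2}}\int_0^{2\pi}e^{-ip\phi}\,\mathcal E_{\alpha e^{i\phi}}(S)\frac{d\phi}{2\pi}.
$$
Insert this into $\langle g_z\overline{g_{z'}}F\rangle$, with angles $\phi_l$ and $\phi_l'$, and split each cell into its core and the remainder.

The variable $e^{-p\kappa}|\mathcal E_{\alpha e^{i\phi}}(\Gamma)|^2$ is the likelihood ratio of density $\lambda r(\phi)$ to density $\lambda$ on $\Gamma$. By Cauchy–Schwarz the cores therefore contribute at most $e^{N\kappa}(F_\phi F_{\phi'})^{1/2}$ in modulus, where $F_\phi$ is the mean of $F$ in the mixed law at fixed angles.

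By (6), the remainders contribute the modulus
$$
\exp\Big[p\,(\gamma(z-z')-\kappa)\sum_l\cos(\phi_l-\phi_l')\Big].
$$
Since $\gamma(z-z')-\kappa\ge(3/4)^d-2^{-d}>0$, we obtain
$$
|\langle g_zg_{z'}F\rangle|\le\frac{(p!)^{2k}e^{N\gamma(z-z')}}{(\lambda p)^N}\iint\frac{F_\phi+F_{\phi'}}2\,e^{-cp\sum_l[1-\cos(\phi_l-\phi'_l)]}\frac{d\phi\,d\phi'}{(2\pi)^{2k}} .
$$
The angular integral is at most $Cp^{-k/2}\langle F\rangle_*$. As $1-\gamma(z-z')\ge\max_i|z_i-z_i'|$, the integral of $e^{N\gamma}$ over $Q^2$ is at most $Ce^NN^{-d}$. The bound $p!\,e^p\le e\,p^{p+1/2}$ and (5) finish the proof. ∎

The survey is a sequential test combined with inverse probability weights (Horvitz & Thompson 1952). Square-root continuation probabilities are also used in unbiased Monte Carlo estimation (Rhee & Glynn 2015).

Let $m=\lceil\log_2p\rceil$, and choose probes $\Gamma_0\subset\dots\subset\Gamma_m=\Gamma$ of volumes $t_j=\kappa2^{j-m}$. Then $pt_j$ is comparable to $2^j$. Let $L_j>0$ be the likelihood ratio of the mixed law to the Poisson law for the $k$ counts $n(\Gamma_j+e_l)$. Put
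$$
\pi_j=\min\Big\{1,\ \min_{i\le j}\sqrt{2^{-i}L_i}\Big\}.
$$
Draw one uniform variable $U\in[0,1]$, and start by observing the sets $\Gamma_0+e_l$. After stage $j$, continue only if $U\le\pi_j$. The stage after $m$ observes all of $\bigcup_l(K+e_l)$. The estimator is
$$
T=\frac{Y\,1\{U\le\pi_m\}}{\pi_m}. \tag{7}
$$
For every catalog its average over $U$ is $Y$, so it is unbiased.

Let $b_j$ be the Hellinger affinity, the sum of the geometric means of the probabilities, between the two laws of the single count $n(\Gamma_j)$. Then $\langle L_j^{1/2}\rangle=\langle L_j^{-1/2}\rangle_*=b_j^k$. Write
$$
\Sigma=1+\sum_{j=0}^m2^{j/2}b_j^k .
$$
The stage after $j$ is reached with probability at most $2^{-j/2}b_j^k$, and it has volume at most $C2^j/p$. Thus $v\le C\Sigma/p$. Also $1/\pi_m\le1+\sum_j2^{j/2}L_j^{-1/2}$, so Lemma 2 gives ${\rm Var}\,T=\langle Y^2/\pi_m\rangle\le C\sigma^2\Sigma$. Together,
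$$
G\ge cN/\Sigma^2. \tag{8}
$$
To bound $\Sigma$, note that Cauchy–Schwarz gives $b_j^2\le\langle\chi\rangle\langle1/\chi\rangle_*$ for any positive function $\chi$ of the count $n=n(\Gamma_j)$.

*The case $\alpha>2$.* Take $\chi=(\alpha-1)^n$. Since $r(\phi)\ge(\alpha-1)^2$,
$$
b_j^2\le e^{-\lambda t_j(\alpha-2)^2}\le\exp\big[-c2^j(1-2/\alpha)^2\big].
$$
Hence $\Sigma\le C/(1-2/\alpha)$. With (8) and Theorem 1(c), this proves Theorem 2 for $N>4\lambda$.

*The case $\alpha\le2$.* Take $\chi=1+x^2$ with $x=(n-\lambda t_j)/\sqrt{\lambda t_j}$, so that $\langle\chi\rangle=2$. At angle $\phi$, the variable $x$ has mean $\bar x=(\alpha+2\cos\phi)\sqrt{pt_j}$ and variance $r(\phi)\le9$. By Chebyshev's inequality, the mean of $1/\chi$ at that angle is at most $\min(1,40/\bar x^2)$.

Choose $\phi_0\in[0,\pi]$ with $\cos\phi_0=-\alpha/2$, and put $\eta=\sin\phi_0=\sqrt{1-\alpha^2/4}$. For $\phi\in[0,\pi]$ and $u=|\phi-\phi_0|$,
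$$
|\alpha+2\cos\phi|=4\sin\frac{\phi+\phi_0}2\,\sin\frac u2\ \ge\ c\,(\eta u+u^2),
$$
because the first sine is at least $\eta/2$ and at least $\sin(u/2)$. Integration over $\phi$ gives
$$
b_j^2\le C\min\big(2^{-j/2}/\eta,\ 2^{-j/4}\big). \tag{9}
$$
For $k=1$ this yields $\Sigma^2\le C\min(N^{1/2}/\eta,N^{3/4})$. By (8), $G\ge c(\eta\sqrt N+N^{1/4})$, which is the lower bound of Theorem 2 for $N\le4\lambda$.

If $p\le3\lambda$, then $\eta\ge\frac12$. Now (9) gives $\Sigma\le C$ for $k\ge3$, and $\Sigma\le C\log N$ for $k=2$. This proves Theorem 3.

### 3.5. The matching bound for $N\le4\lambda$

It remains to show that $G\le C\sqrt N\Delta$ for $k=1$, where $\Delta=\eta+N^{-1/4}$. We apply Lemma 1 to perturbations that oscillate in the count. They change the $N$-th moment appreciably, but they are nearly invisible until a fixed fraction of the cell has been observed.

*The frequencies.* Define $\theta_0\in(0,\pi]$ by $\sin(\theta_0/2)=\alpha/2$. Let $\Theta$ consist of the angles $\theta_j=\theta_0-j/\sqrt\lambda$, for integers $0\le j\le1/(8\Delta)$. Their number $P$ satisfies $1/(8\Delta)\le P\le N$. Since $\cos(\theta_0/2)=\eta$ and $1/(2\sqrt\lambda)\le1/\sqrt N$, the addition formula gives
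$$
2\sqrt\lambda\,\sin\frac{\theta_j}2\ \ge\ \sqrt N-\frac{j^2}{2\sqrt N}-\eta j\ \ge\ \sqrt N-\frac14 .
$$
Thus $\Theta\subset(0,\theta_0]$. For each $\theta\in\Theta$, the numbers $a=e^{i\theta}-1$ and $\nu=\lambda|a|^2$ obey
$$
\frac N2\le N-\frac{\sqrt N}2\le\nu\le N,\qquad \nu^Ne^{-\nu}\ge e^{-1/4}(N/e)^N . \tag{10}
$$
The last inequality uses $\log(1-x)+x\ge-x^2$ for $0\le x\le\frac12$. Note also that $e^{i\theta n(S)}=e^{a\lambda|S|}\mathcal E_a(S)$, and that its mean has modulus $e^{-\nu|S|/2}$.

*The perturbation.* Put
$$
X_\theta=e^{i\theta n(\Gamma)},\qquad Z_\theta=N^{d/2}4^d\int_Qe^{i\theta n((B+z)\setminus\Gamma)}dz .
$$
We first show that
$$
\langle|Z_\theta|^4\rangle\le C. \tag{11}
$$
Expand the fourth power as an integral over four shifts in $Q$. The mean of the integrand has modulus $\exp[-\lambda\int(1-\cos\theta f)]$, where $f$ is the sum of two cell indicators minus the other two.

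Consider the $d$ disjoint slabs in which one coordinate lies in $[0,\frac14)$ and the others lie in $[\frac14,1]$. For a given slab, let $y_1\le y_2\le y_3\le y_4$ be the values of that coordinate in the four shifts. In this slab $|f|=1$ on a set of volume $(3/4)^{d-1}(y_2-y_1+y_4-y_3)$. By (10), the modulus is at most the product over the coordinates of $e^{-cN(y_2-y_1+y_4-y_3)}$. Each factor integrates to $O(N^{-2})$, which proves (11).

Let $\beta_\theta$ be the nearest point to $Z_\theta$ in the complex disc of radius $M$ about zero. Then $|Z_\theta-\beta_\theta|\le|Z_\theta|^2/M$, so $\|Z_\theta-\beta_\theta\|_2\le C/M$.

*Its effect on the moment.* Let $\widetilde Y=\int_{[-1,5/4]^d}g_z\,dz$, which includes every cell that meets $K$. By (5), $\|\widetilde Y\|_2\le C\sigma$. From (6),
$$
\langle g_z\,e^{i\theta n(B+z')}\rangle=e^{a\lambda}a^N\gamma(z-z')^N .
$$
Integrating, and using (5), (10) and Stirling's formula, we find
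$$
|\langle\widetilde YX_\theta Z_\theta\rangle|=N^{d/2}\Big(\frac2{N+1}\Big)^d\Big(\frac\nu\lambda\Big)^{N/2}e^{-\nu/2}\ \ge\ c\,\sigma N^{-1/4}. \tag{12}
$$

We must check that truncation preserves (12). Write $\widetilde Y=\sum_j\widetilde Y_j$, where $\widetilde Y_j$ has order $j$ in the core and order $N-j$ outside it. By (6), the component of order $j$ of $X_\theta$ has squared norm
$$
e^{-\kappa\nu}\frac{(\kappa\nu)^j}{j!}\le CN^{-1/2}.
$$
Averaging $\widetilde Y_jX_\theta$ over the core therefore leaves an integral of order $N-j$, with norm at most $CN^{-1/4}\|\widetilde Y_j\|_2$. These integrals are orthogonal, so the core average of $\widetilde YX_\theta$ has norm at most $C\sigma N^{-1/4}$. Since $Z_\theta-\beta_\theta$ does not depend on the core,
$$
|\langle\widetilde YX_\theta(Z_\theta-\beta_\theta)\rangle|\le C\sigma N^{-1/4}/M .
$$
Fix $M=M(d)$ so that this is at most half the lower bound in (12). With suitable constants $\epsilon_\theta$ of modulus one, the function
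$$
h^\circ=\sum_{\theta\in\Theta}\epsilon_\theta X_\theta\beta_\theta
\qquad\text{satisfies}\qquad
\langle\widetilde Yh^\circ\rangle\ge cP\sigma N^{-1/4}. \tag{13}
$$

*What a survey can learn.* Consider any survey, and the martingale $V_i=\langle h^\circ|\mathcal F_i\rangle$. Let $\tau$ be the last round with $|J_i\cap K|\le\kappa/2$. It is a stopping time, because $J_{i+1}$ is known after round $i$. For $i\le\tau$, at least half of the core is unobserved, and we can average over that part first. This has two consequences.

First, the cross term between $\theta_j$ and $\theta_{j'}$ in $\langle|h^\circ|^2|\mathcal F_i\rangle$ has modulus at most
$$
M^2\exp\Big[-\frac{\lambda\kappa}2\big(1-\cos(\theta_j-\theta_{j'})\big)\Big]\le M^2e^{-\kappa(j-j')^2/\pi^2}.
$$
Summing over $j$ and $j'$,
$$
\langle|h^\circ|^2\,|\,\mathcal F_i\rangle\le CP\qquad\text{on }\{i\le\tau\}. \tag{14}
$$

Second, $\nabla_x(X_\theta\beta_\theta)$ is $X_\theta$ times a function of the catalog outside the core. That function is bounded by $|a|M$ if $x\in\Gamma$. It is bounded by $|a|N^{d/2}$ if $x\in K\setminus\Gamma$, since projection on a disc is a contraction, and it vanishes if $x\notin K$. For $i\le\tau$ and $x\in J_i\setminus J_{i-1}$, it follows that
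$$
\lambda|\nabla_xV_i|^2\le P^2N\max(M^2,N^d)\,e^{-\kappa N/4}\,1_K(x)\le C\,1_K(x).
$$
Here $\mathcal F_{i-1}$, and hence $J_i$, is held fixed. Apply the Poincaré inequality in each round, conditionally on $\mathcal F_{i-1}$, and sum the orthogonal increments. This gives
$$
\langle|V_\tau-V_0|^2\rangle\le C\langle|J\cap K|\rangle .
$$
The event $\tau<i_*$ has probability at most $2\langle|J\cap K|\rangle/\kappa$. By (14), the increments after $\tau$ contribute at most $CP$ times this probability. Altogether,
$$
\langle|V_{i_*}-V_0|^2\rangle\le CP\,\langle|J\cap K|\rangle. \tag{15}
$$

*Conclusion.* Put $h=h^\circ-\langle h^\circ\rangle-\zeta\,(n(K)-\lambda|K|)$, with $\zeta$ chosen so that $\langle h\,n(K)\rangle=0$. By (14) at $i=0$, we have $|\zeta|^2\lambda|K|\le CP$. The conditional mean of $n(K)-\lambda|K|$ given $\mathcal F$ has variance $\lambda\langle|J\cap K|\rangle$. Thus (15), applied to each translate, gives
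$$
\big\langle|\langle h_z|\mathcal F\rangle|^2\big\rangle\le CP\,\langle|J\cap(K+z)|\rangle .
$$
If $K+z$ and $K+z'$ are disjoint, then $h_z$ and $h_{z'}$ are independent, both unconditionally and given $\mathcal F$. Their conditional means are therefore orthogonal. Cauchy–Schwarz for the remaining pairs yields
$$
\big\langle|\langle H|\mathcal F\rangle|^2\big\rangle\le CP\int\langle|J\cap(K+z)|\rangle\,dz\le C'Pv .
$$

Finally, apply Lemma 1 with $g_0$ as the second estimator. By stationarity and orthogonality, $\langle g_0H\rangle=\langle\widetilde Yh\rangle=\langle\widetilde Yh^\circ\rangle$. With (13),
$$
v\,{\rm Var}\,T\ \ge\ \frac{cP\sigma^2}{\sqrt N}\ \ge\ \frac{c'\sigma^2}{\eta\sqrt N+N^{1/4}} .
$$
This completes the proof of Theorem 2.

## 4. Discussions

In the Poisson limit, the constant in the SS variance of a large survey cannot be improved by any blind design. Letting the data guide the observations improves it by at most a factor $N$. The estimator (3) approaches this limit with only two rounds. It keeps the algebraic form $(D-R)^N$, except that the neighborhoods of the random points must actually be observed. With $\mu=0.01$, Theorem 1(c) already guarantees a gain above $0.81N$. For pairs, the Landy–Szalay variance can be halved in the sparse limit.

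Theorem 2 identifies a second obstruction. An estimator that is unbiased for all processes must respond correctly to rapid oscillations of the count distribution near its mean. For $N\le4\lambda$ these oscillations affect the $N$-th moment, and a small probe cannot detect them. The effect is strongest at $N=4\lambda$, where about $N^{1/4}$ nearly orthogonal oscillations contribute. As a result, for large $N$ the optimal gain is not monotone in the density.

The assumptions limit the direct use of these results. We count only expected volume, with no overhead for small fields or repeated pointings, and each design is tuned to one statistic. The bounds concern unbiased estimators at known mean density. The estimator (7) is unbiased under clustering, but its efficiency is established only in the Poisson limit and for cubic cells. The constants in Theorems 2 and 3 were not optimized, so these theorems give no numerical forecast at low orders.

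Two orders of magnitude remain undetermined. One is the gain for a single cell when $N/4\lambda$ tends to one from above. The other is the gain for two cells in the dense regime, which lies between $cN/\log^2N$ and $N$.
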